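# Sharp Thresholds for Learning Graphs from Random Cuts

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many uniformly random cuts identify a weighted graph. For $p$ nodes, $s$ edges and arbitrary real weights, the answer is asymptotically $\max\{s,\,2\log\binom Ns/\log s\}$, where $N=\binom p2$, and no non-adaptive choice of cuts does better. In particular, when $s\ge p^{4/3}$, only $(1+o(1))s$ cuts are needed, just as if the edge locations were known. The threshold extends to structured models without hubs. We also prove that exactly $N$ random cuts determine every weighted graph, except with probability $(1/2+o(1))^p$. The same law holds for interpolating polynomials of any fixed degree on the hypercube, which extends Tikhomirov's theorem on random binary matrices beyond degree one.**

***Index Terms*—Graph sketching, sparse recovery, sample complexity, Littlewood–Offord theory, random matrices.**

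## I. Introduction

A cut sketch summarizes a large weighted graph by the values of a few of its cuts. The sketch is linear, so subtracting two sketches of an evolving network gives a sketch of the change, which often has few edges. The simplest design draws the cuts uniformly at random.

Hegde [1] proposed a descent method for recovering an $s$-edge graph on $p$ nodes from $O(s\log p)$ random cuts, and asked how cuts should be chosen so that as few as possible are needed. Existing results fall short of an exact answer in two ways. First, the best bounds for real-weighted graphs give only the order of growth, $O(s\log p/\log s)$ [4], [5]. Second, the sharp results for random binary measurements [6], [7] require independent entries, whereas a cut generates $\binom p2$ entries from only $p$ random bits.

We find the threshold for noiseless cuts, including its leading constant. Uniformly random cuts turn out to be asymptotically optimal.

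### A. Setup

Let $N=\binom p2$. A *graph* is a symmetric matrix $W$ with zero diagonal, also viewed as a vector of length $N$. The cut with indicator $x\in\{0,1\}^p$ has value

$$c_W(x)=\sum_{u<v}W_{uv}\,(x_u+x_v-2x_ux_v).$$

We observe $c_W(x^1),\dots,c_W(x^n)$ for independent uniform $x^i$.

A *model* $\mathcal M$ is a nonempty family of $s$-element edge sets. A graph *obeys* $\mathcal M$ if its support lies inside a member of $\mathcal M$. It is *determined* if no other real-weighted graph obeying $\mathcal M$ gives the same observations. We treat two kinds of models:

- **(U)** $\mathcal M$ consists of all $s$-element edge sets.
- **(S)** For a fixed $\delta\in(0,1)$, we have $s\ge p^\delta$ and every member of $\mathcal M$ has maximum degree at most $s^{1-\delta}$. Examples include matchings, cycles and cliques.

We show that in both cases the threshold is

$$n^*=\max\Big\{s,\ \frac{2\log|\mathcal M|}{\log s}\Big\}.\tag{1}$$

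The first term counts the unknown weights. The second is the cost of locating the edges, since a random cut of an unweighted graph carries at most about $\frac12\log_2 s$ bits. The threshold is the maximum of these costs rather than their sum, and it requires no assumption on the size or precision of the weights.

### B. Techniques

Recovery fails when the difference of two candidate graphs vanishes on every observed cut. We therefore count the graphs whose cut function vanishes unusually often modulo a prime. The main ingredient is an inverse theorem for quadratic forms. Once hubs are set aside, every sparse form with a noticeable exponential sum lies entrywise within roughly $s^{-1/2}$ of a matrix from a short list. The exponent $1/2$ produces the constant 2 in (1). Edges at hubs are eliminated by linear algebra.

For dense graphs we work modulo $2,4,8,\dots$ and stop at the first modulus at which a polynomial has too many zeros. A high moment shows that such polynomials are too rare to vanish on the sample.

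### C. Learning polynomial neural networks

As observed in [1], a two-layer network with quadratic activations computes $a^TWa$ on an input $a\in\{\pm1\}^p$. For $a=\mathbf 1-2x$, this equals $\mathbf 1^TW\mathbf 1-4c_W(x)$. Thus, given the output at $a=\mathbf 1$, formula (1) is also the sample complexity of identifying the off-diagonal part of a sparse $W$.

More generally, a two-layer network with activations of degree $d$ computes a multilinear polynomial with $m=\binom p{\le d}$ coefficients, whatever its width. Theorem 3 gives the exponential rate of the probability that $m$ random inputs fail to determine all such polynomials.

## II. Results and Analysis

### A. Basics

Logarithms are natural. Put $\chi(\theta)=\exp(2\pi\mathrm i\theta)$. For a real scalar, vector or matrix, $\|\cdot\|_{\mathbb T}$ is the Euclidean distance to the nearest integer one. Since $|\cos\pi\theta|\le\exp(-\pi^2\|\theta\|_{\mathbb T}^2/2)$, comparison with an integral gives, for integers $q,h\ge1$,

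$$\frac1q\sum_{t=0}^{q-1}|\cos(\pi t/q)|^h\le\frac1q+\frac1{\sqrt h}.\tag{2}$$

A *lazy* vector is the difference of two independent uniform $0/1$ vectors. Besides the inequalities of Hoeffding and McDiarmid, we use four standard facts.

- **(F1)** A nonzero multilinear polynomial of degree at most $d$, over any field, is nonzero on at least a $2^{-d}$ fraction of $\{0,1\}^p$.
- **(F2)** (Cauchy–Davenport.) For prime $Q$, the $j$-fold sumset of a nonempty $\mathcal B\subseteq\mathbb F_Q$ has at least $\min\{Q,\,j(|\mathcal B|-1)+1\}$ elements.
- **(F3)** (Hanson–Wright [9].) If $\zeta$ is lazy and $A$ has spectral norm at most 1, then $\Pr(\|A\zeta\|_2^2\le\|A\|_F^2/4)\le2\exp(-c\|A\|_F^2)$ for an absolute $c>0$.
- **(F4)** (See [10].) Let $\Phi_d(z)$ list the multilinear monomials of degree at most $d$ in $z$. On any $2^t$ distinct points of a hypercube, the vectors $\Phi_d(z)$ have rank at least $\binom t{\le d}$ over $\mathbb F_2$.

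### B. Thresholds

**Theorem 1:** Fix $\varepsilon\in(0,1)$. Let $\mathcal M$ be of type (U) or (S), and let $s\to\infty$.

(a) If $n\ge(1+\varepsilon)n^*$, then each real-weighted graph obeying $\mathcal M$ is determined with probability at least $1-e^{-cn}$, where $c>0$ depends only on $\varepsilon$ and $\delta$.

(b) If $n\le(1-\varepsilon)n^*$, then a uniformly random member of $\mathcal M$, with unit weights, is determined with probability $o(1)$. For type (U), this holds for every non-adaptive choice of $n$ cuts.

For type (U), the only relation required between $p$ and $s$ is $s\le N$. The proof also gives a guarantee for all graphs at once.

**Corollary 2:** Fix $\varepsilon\in(0,1)$, and let $s\to\infty$ with $2s\le N$. If

$$n\ge(1+\varepsilon)\max\Big\{2s,\ \frac{2\log\binom N{2s}}{\log 2s}\Big\},$$

then, with probability at least $1-e^{-cn}$, the cuts distinguish all real-weighted graphs with at most $s$ edges.

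For $s\ge p^{4/3}$, the maximum is $(2+o(1))s$. This is optimal, because fewer than $2s$ linear measurements never distinguish all $s$-sparse vectors.

**Theorem 3:** Fix integers $d\ge2$ and $r\ge0$, and let $m=\binom p{\le d}$. The probability that some nonzero real multilinear polynomial of degree at most $d$ vanishes at $m+r$ independent uniform points of $\{0,1\}^p$ is

$$2^{-(r+1+o(1))p}.$$

The same formula gives the probability that $N+r$ random cuts fail to distinguish all weighted graphs.

### C. An inverse theorem for quadratic forms

In this subsection and the next, assume $n\ge(1+\varepsilon)n^*$ unless stated otherwise. Put $\delta=1$ for type (U). Set

$$\eta=\min\{\varepsilon,\delta\}/100,\qquad \tau=s^{-1/2+2\eta},$$

and fix a prime $Q\in[s^{4/\varepsilon},2s^{4/\varepsilon}]$. Implied constants may depend on $\varepsilon$ and $\delta$. The symbol $L$ denotes a bound of size $(\log s)^{O(1)}$ that may change between occurrences. We have

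$$n-s\ge\frac{\varepsilon n}2,\qquad|\mathcal M|\le s^{(1/2-\varepsilon/4)n},\qquad n\ge\frac{\delta s\log p}{\log s}.\tag{3}$$

The last inequality follows from $n\ge s$ when $s\ge p^\delta$. Otherwise the model is (U) with $s<p$, and $|\mathcal M|\ge(p/2)^s$. In particular, $Ls^{1-\eta}\log p=o(n)$.

For a rectangular real matrix $M$ and independent lazy vectors $\xi=x-x'$ and $\zeta=y-y'$, define

$$\beta(M)=\mathbb E\,\chi(\xi^TM\zeta)=\mathbb E\prod_u\cos^2\big(\pi(M\zeta)_u\big)\le\mathbb E\exp(-\|M\zeta\|_{\mathbb T}^2).\tag{4}$$

We have $\beta(M^T)=\beta(M)$, and passing to a submatrix cannot decrease $\beta$. Two applications of Cauchy–Schwarz give

$$\big|\mathbb E\,\alpha(x)\alpha'(y)\chi(x^TMy)\big|^4\le\beta(M)\quad\text{whenever }|\alpha|,|\alpha'|\le1.\tag{5}$$

**Lemma 4:** Let $2\le h\le s$, and fix a matrix shape with at most $h$ rows and columns. There is a list of at most $e^{hL}$ real matrices with the following property. Every $M$ with entries in $Q^{-1}\mathbb Z$ and $\beta(M)\ge Q^{-4}$ satisfies $\|M-C\|_{\mathbb T}^2\le L$ for some $C$ in the list.

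*Proof.* Put $\Lambda=4\log Q$ and $\kappa=\sqrt{8\Lambda}$.

*Step 1: Shortening the rows.* Choose a maximal set $I_0$ of rows such that every nontrivial $\{0,\pm1\}$-combination of them has $\|\cdot\|_{\mathbb T}>\kappa$. With $x'$ and the other coordinates of $x$ fixed, at most one value of $x_{I_0}$ gives $\|\xi^TM\|_{\mathbb T}\le\kappa/2$. Hence (4), applied to $M^T$, gives $e^{-\Lambda}\le2^{-|I_0|}+e^{-2\Lambda}$. So $|I_0|\le3\Lambda$. By maximality,

$$M\equiv SM_0+M_1\pmod 1.$$

Here $M_0$ consists of the rows in $I_0$, the entries of $S$ lie in $\{0,\pm1\}$, and $M_1$ has entries in $[-\frac12,\frac12]$ and rows of Euclidean norm at most $\kappa$.

Split the expectation defining $\beta(M)$ according to the value of $\xi^TS$. There are at most $(2h+1)^{3\Lambda}$ terms. Conditional on $x',y'$, each has the form in (5) with matrix $M_1$. Therefore

$$\beta(M_1)\ge e^{-\Lambda_1},\qquad\Lambda_1=4\Lambda+12\Lambda\log(2h+1).$$

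*Step 2: Covering by flat submatrices.* Define $\gamma>0$ by $\gamma^{-2}=32(\Lambda_1+\log4h)$. At most $h\kappa^2/\gamma^2\le hL$ entries of $M_1$ exceed $\gamma$ in magnitude. Call these entries *large*. Call a submatrix of $M_1$ *flat* if its rows have norm at most $2\gamma$.

Keep each column independently with probability $\mu=\gamma^2/\kappa^2$. Then keep the rows whose remaining norm is at most $2\gamma$. Consider an entry that is not large. Given that its column is kept, its row has expected remaining squared norm at most $2\gamma^2$. By Markov's inequality, the entry survives with probability at least $\mu/2$. Thus some $\lceil6\mu^{-1}\log h\rceil\le L$ flat submatrices cover all entries that are not large.

*Step 3: Flat submatrices are nearly of low rank.* Let $A$ be flat. By Hoeffding's inequality,

$$\Pr(\|A\zeta\|_\infty>1/2)\le2h\exp\big(-1/(32\gamma^2)\big)=e^{-\Lambda_1}/2.$$

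Outside this event, $\|A\zeta\|_{\mathbb T}=\|A\zeta\|_2$. Since $\beta(A)\ge\beta(M_1)$, inequality (4) gives $\mathbb E\exp(-\|A\zeta\|_2^2)\ge e^{-\Lambda_1}/2$.

Let $\sigma_j$ be the singular values of $A$, and put $t=\sum_j\min\{\sigma_j^2,1\}$. Truncating the singular values at 1 cannot increase $\|A\zeta\|_2$. So (F3) bounds the same expectation above by $2e^{-ct}+e^{-t/4}$, and $t\le L$. Keeping only the singular values above 1, we see that $A$ is within squared Frobenius distance $L$ of a matrix with rank at most $L$ and Frobenius norm at most $h$. Such matrices have a 1-net of size $e^{hL}$, obtained by rounding the factors of the singular value decomposition.

*Step 4: The list.* Record $S$, $M_0$ modulo 1, the positions and values of the large entries, the row and column sets of the flat submatrices, and a net point for each. There are at most $e^{hL}$ records. Define $C-SM_0$ using the exact value at each large entry, and the first applicable net point at every other entry. The total squared error is at most $L$. ∎

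For a graph $M$ with weights in $\mathbb R/\mathbb Z$, define its *bias* by

$$b(M)=\sup_{\ell\in\mathbb R^p}\Big|\mathbb E\,\chi\Big(\sum_{u<v}M_{uv}x_ux_v+\langle\ell,x\rangle\Big)\Big|.$$

For disjoint node sets $I,J$, conditioning on the other variables and applying (5) gives $b(M)^4\le\beta(M_{IJ})$.

Call a graph *tame* if it has at most $2s$ edges and either has maximum degree at most $s^{1-8\eta}$ or has at most $s^{1-2\eta}$ non-isolated nodes.

**Lemma 5:** There is a list $\mathcal C$, with $\log|\mathcal C|\le s^{1-\eta}\log p$, such that the following holds. If $M$ is tame, has weights in $Q^{-1}\mathbb Z/\mathbb Z$, and satisfies $b(M)\ge1/Q$, then some $C\in\mathcal C$ has

$$\max_{u<v}\|M_{uv}-C_{uv}\|_{\mathbb T}\le\tau.$$

If, in addition, $M$ has maximum degree at most $s^{1-8\eta}$, then at most $s^{1-3\eta}$ nodes meet an entry with $\|M_{uv}\|_{\mathbb T}>\tau$.

*Proof.* Let $U$ be the set of nodes meeting such an entry. We prove the second assertion first.

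A random bipartition shows that there are disjoint $I,J$, with $h=|I|\ge|U|/4$, such that every row of $M_{IJ}$ contains an entry with $\|M_{uv}\|_{\mathbb T}>\tau$. Let $X$ count the rows with $\|(M_{IJ}\zeta)_u\|_{\mathbb T}>\tau/2$. With the other coordinates fixed, at least one of $\zeta_v=0$ and $\zeta_v=1$ makes row $u$ count. Hence $\mathbb EX\ge h/4$.

Changing $\zeta_v$ changes $X$ by at most $\deg v$, and $\sum_v(\deg v)^2\le4s^{2-8\eta}$. Apply McDiarmid's inequality to the event $X\le h/8$. Together with (4), this gives

$$Q^{-4}\le\exp\Big(-\frac{h^2}{128s^{2-8\eta}}\Big)+\exp\Big(-\frac{h\tau^2}{32}\Big).$$

Thus $h=O(s^{1-4\eta}\log s)$, and $|U|\le s^{1-3\eta}$.

In either tame case we now have $|U|\le s^{1-2\eta}$. Record $U$, and set $C=0$ outside $U\times U$. Number the nodes of $U$ in binary. The bits give $O(\log s)$ bipartitions that together separate every pair. Record an approximation from Lemma 4 for each bipartition, and use the first applicable one for each pair. At most $L/\tau^2=Ls^{1-4\eta}$ entries then have error greater than $\tau$, and we record these exactly. The logarithm of the number of records is at most $Ls^{1-2\eta}\log p\le s^{1-\eta}\log p$. ∎

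For $G\in\mathbb F_Q^N$, let $T(G)=\{t\in\mathbb F_Q:b(tG/Q)\ge1/Q\}$. This set contains 0. Since $Q$ is odd, Fourier inversion gives, for every affine function $\ell$ over $\mathbb F_Q$,

$$\Pr\big(c_G(x)+\ell(x)=0\big)\le\frac1Q\sum_tb(tG/Q)\le\frac{2|T(G)|}Q.\tag{6}$$

Call a tame $G$ *rigid* if $|T(G)|\ge500\tau Q$. A *box* is a product of $N$ subsets of $\mathbb F_Q$, called its sides.

**Lemma 6:** For each $K\ge32$, the tame graphs with $|T(G)|\ge K$ are covered by $e^{o(n)}$ boxes whose sides have size at most $1+400\tau Q/K$. In particular, there are $e^{o(n)}$ rigid graphs. A rigid graph of maximum degree at most $s^{1-8\eta}$ has $O(s^{1-3\eta}\log s)$ non-isolated nodes.

*Proof.* Write $T=T(G)$ and

$$\Sigma=\Big\{w\in\mathbb F_Q:\Big|\sum_{t\in T}\chi(tw/Q)\Big|\ge|T|/4\Big\}.$$

Parseval's identity gives $|\Sigma|\le16Q/K<Q$. If $w\notin\Sigma$, taking real parts shows that at least a sixth of the $t\in T$ have $\|tw/Q\|_{\mathbb T}>1/6$. By random sampling, there are $t_1,\dots,t_R\in T$, with $R=\lceil7\log Q\rceil$, that include such a $t$ for every $w\notin\Sigma$. Put

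$$\mathcal B=\{w:\|t_jw/Q\|_{\mathbb T}\le2\tau\text{ for all }j\}.$$

The $\lfloor1/(12\tau)\rfloor$-fold sumset of $\mathcal B$ lies in $\Sigma$. So (F2) gives $|\mathcal B|\le1+400\tau Q/K$.

Choose $C^j\in\mathcal C$ approximating $t_jG/Q$. Then $G$ lies in the box with sides

$$\{w:\|t_jw/Q-C^j_{uv}\|_{\mathbb T}\le\tau\text{ for all }j\}.$$

Each side lies in a translate of $\mathcal B$. There are at most $(Q|\mathcal C|)^R=e^{o(n)}$ such boxes.

For $K=500\tau Q$, we have $\mathcal B=\{0\}$, so the boxes are single points. Moreover, every edge of $G$ then has $\|t_jG_{uv}/Q\|_{\mathbb T}>2\tau$ for some $j$. The second assertion of Lemma 5 completes the proof. ∎

### D. Proof of the sparse threshold

**Proposition 7:** Fix $Z\in\mathbb F_Q^N$ obeying $\mathcal M$. With probability at least $1-e^{-cn}$, there is no nonzero $F\in\mathbb F_Q^N$ such that $F-Z$ obeys $\mathcal M$ and $c_F(x^i)=0$ for all $i$.

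*Proof.* Such an $F$ has at most $2s$ edges. Call it *small* if it has at most $s^{1-2\eta}$ non-isolated nodes. If $F$ is small, put $H=\emptyset$. Otherwise let $H$ be its set of *hubs*, the nodes of degree greater than $s^{1-8\eta}$. Then $|H|\le4s^{8\eta}$, so there are $e^{o(n)}$ choices of $H$. For type (S), $H$ is always empty.

Delete the edges meeting $H$ to obtain a tame graph $G$. Split the support of $F-Z$ into the part $D_1$ meeting $H$ and the remainder $D_2$. Their sizes satisfy $s_1+s_2\le s$.

Once $H,D_1,G$ are fixed, the equations $c_F(x^i)=0$ form an affine system in the $s_1$ weights on $D_1$. If the system is consistent, some set $P$ of $s_1$ equations implies all the others. We take a union bound over the at most $2^n$ choices of $P$. Any solution $F^P$ selected using only the samples in $P$ must then satisfy the other $n-s_1$ equations, whose samples are independent of it.

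*Case 1: $G$ is not rigid.* Select the first solution $F^P$ in a fixed ordering. Conditional on $x_H$, the function $c_{F^P}-c_G$ is affine. By (6), each remaining equation holds with probability at most $2|T(G)|/Q$.

Fix $H,D_1,D_2$. This fixes $G$ outside $D_2$. By (3), the graphs with $|T(G)|<32$ contribute at most

$$Q^{s_2}\,2^n(64/Q)^{n-s_1}\le e^{O(n)}Q^{-(n-s)}\le e^{O(n)}\tau^n.$$

Now let $K$ be one of the $O(\log s)$ powers of two with $32\le K<500\tau Q$. By Lemma 6, the graphs with $K\le|T(G)|<2K$ contribute at most

$$e^{o(n)}(900\tau Q/K)^{s_2}\,2^n(4K/Q)^{n-s_1}\le e^{O(n)}\tau^{n-s_1}.$$

It remains to sum $\tau^{-s_1}$ over $D_1,D_2$. For type (S), the sum is at most $2^s|\mathcal M|$. For type (U), use $|H|p/\tau\le16Ns^{6\eta}$ and $|\mathcal M|\ge(N/s)^s$ to bound it by

$$\sum_{j\le s}\frac{(N+|H|p/\tau)^j}{j!}\le\Big(\frac{17eNs^{6\eta}}s\Big)^s\le e^{O(n)}s^{6\eta n}|\mathcal M|.$$

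By (3), Case 1 has probability at most $e^{O(n)}s^{(8\eta-\varepsilon/4)n}\le e^{-n}$.

*Case 2: $G$ is rigid and $F$ is small.* Here $F=G$, so there are $e^{o(n)}$ possibilities. Each $c_F$ is a nonzero quadratic polynomial. By (F1), this case has probability at most $e^{o(n)}(3/4)^n$.

*Case 3: $G$ is rigid and $F$ is not small.* Call a non-isolated node outside $H$ a *leaf* if all its neighbors lie in $H$. By Lemma 6, $F$ has at least $s^{1-2\eta}/2$ leaves. In particular, $H\ne\emptyset$, the model is (U), and $p\ge s^{1-2\eta}$. Select $F^P$ to be the first solution with at least $s^{1-2\eta}/2$ leaves.

The function $c_{F^P}$ is affine in the leaf variables. The coefficient of a leaf variable $x_v$ is the nonzero affine function

$$\ell_v(x_H)=\sum_{u\in H}F^P_{uv}(1-2x_u).$$

Call a sample *active* if at least an $\eta$ fraction of these coefficients are nonzero. Condition on an active value of $x_H$ and on all other non-leaf variables. Fourier inversion, Hölder's inequality and (2) bound the probability that $c_{F^P}(x)=0$ by

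$$1/Q+(\eta s^{1-2\eta}/2)^{-1/2}\le\tau.$$

There are $e^{o(n)}$ nonzero affine functions over $\mathbb F_Q$ involving at most $4s^{8\eta}$ variables. By (F1) and Hoeffding's inequality, outside an event of probability $e^{o(n)-2\eta^2n}$, each vanishes on at most $(1/2+\eta)n$ samples. Double counting then shows that every possible $F^P$ has at most

$$\frac{1/2+\eta}{1-\eta}\,n\le(1/2+2\eta)n$$

inactive samples. So at least $n_1=(1/2-2\eta)n-s$ samples outside $P$ are active.

Fix $H,D_1,G,P$. Condition on the samples in $P$ and on all the $x_H^i$. The probability that at least $n_1$ other samples are active and all satisfy their equations is at most

$$\tau^{n_1}\le s^{(-1/4+2\eta)n+s/2}.$$

There are $e^{O(n)}$ choices of $H,G,P$. Since $p^2\le4N$, the number of choices of $D_1$ is at most

$$\Big(\frac{4eps^{8\eta}}s\Big)^s\le e^{O(n)}s^{8\eta n-s/2}|\mathcal M|^{1/2}.$$

By (3), the product of these bounds is at most $e^{O(n)}s^{(10\eta-\varepsilon/8)n}\le e^{-n}$. ∎

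*Proof of Corollary 2.* The observation matrix has integer entries. If it has a nonzero real kernel vector with at most $2s$ nonzero entries, then it has such a vector with coprime integer entries. That vector remains nonzero modulo $Q$. Apply Proposition 7 with $Z=0$ and with $2s$ in place of $s$. ∎

*Proof of Theorem 1(a).* Let $E$ be the support of $W$. Fix a $\mathbb Q$-linear functional $\phi$ on the rational span of the weights, taking a nonzero rational value at every nonzero weight. For $g\in E$, let $Z^g$ be the reduction of $\phi(W)/\phi(W_g)$ modulo $Q$. Entries whose reduced denominator is divisible by $Q$ are replaced by zero. Apply Proposition 7 to 0 and to all scalar multiples of the $Z^g$. There are at most $sQ=e^{o(n)}$ such vectors.

Suppose that $W'\ne W$ obeys $\mathcal M$, has support $E'$, and gives the same observations. If $E\subseteq E'$, the columns indexed by $E'$ are dependent. As in the preceding proof, this is excluded by the case $Z=0$.

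Otherwise, extend $\phi$ to the weights of $W'$. Then $\phi(W)-\phi(W')$ is a nonzero rational kernel vector. Scale it to a vector $F$ with coprime integer entries. Choose $g\in E\setminus E'$ minimizing the $Q$-adic valuation of $\phi(W_g)$. Outside $E'$, we have $F\equiv F_gZ^g\pmod Q$. Proposition 7 excludes this as well. ∎

*Proof of Theorem 1(b).* If $n^*=s$, then $n+1<s$. The weights on the support can therefore be perturbed without changing the observations, or even the total weight.

Otherwise, $n\le2(1-\varepsilon)\log|\mathcal M|/\log s$, and we use the classical coin-weighing argument [11]. A uniform cut of an unweighted $s$-edge graph has mean $s/2$ and variance $s/4$. For type (U), any fixed cut of a uniformly random member is hypergeometric, with variance at most $s/4$.

In both settings, Markov's inequality puts the observation vector within distance $\sqrt{ns\log s}$ of its mean with probability $1-o(1)$. By a volume bound, that ball contains at most

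$$(8\pi es\log s)^{n/2}\le|\mathcal M|^{1-\varepsilon/2}$$

integer points. For any given cuts, each point accounts for at most one determined member. Since $|\mathcal M|\to\infty$, the claim follows. ∎

### E. Proof of the dense threshold

This subsection uses only the facts in Section II-A. Fix $d\ge2$, and write $m_w=\binom w{\le d}$.

**Lemma 8:** Fix $\gamma\in(0,1)$ and a power of two $q_0\ge2$. There is a constant $A$ such that the following holds for large $w$ and all $k\ge Aw^{d-1}$. Let $q$ be a power of two, and let $\lambda_1,\dots,\lambda_k\in\mathbb Z_q$ have additive order at least $q_0$. For independent uniform $z^i\in\{0,1\}^w$,

$$\Pr\Big(\sum_i\lambda_i\Phi_d(z^i)\equiv0\pmod q\Big)\le q_0^{-(1-\gamma)m_w}.$$

*Proof.* Choose $\sigma\in(0,1)$ with $(1-\sigma)^d\ge1-\gamma/4$. Then choose an integer $T$ with

$$q_0^{-1}+T^{-1/2}\le q_0^{-(1-\gamma/4)},\qquad2^{-\sigma T/2}\le q_0^{-1}.$$

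For $A$ large enough, we can form $2T$ disjoint groups of $g=2\binom w{\le d-1}$ points. Put $a=\lceil\sigma w\rceil$. For $a\le u<w$, set

$$\Psi_u(z)=\Phi_{d-1}(z_1,\dots,z_u),\qquad r_u=\binom{u-a}{\le d-1}.$$

A group is *good at $u$* if its vectors $\Psi_u(z^i)$ have rank at least $r_u$ over $\mathbb F_2$.

While the rank is below $r_u$, (F4) shows that the next point fails to increase it with probability at most $2^{-a}$. A bad group has at least $g/2$ such failures. Hence a group is bad at some $u$ with probability at most $w2^g2^{-ag/2}\le2^{-\sigma m_w/2}$. The groups are independent. So, except with probability $4^Tq_0^{-m_w}$, at least $T$ groups are good at every $u$.

Now expose the coordinates one at a time. At coordinate $u+1$, the relation in the lemma requires

$$\sum_i\lambda_iz^i_{u+1}\Psi_u(z^i)\equiv0\pmod q.$$

By Fourier inversion, its conditional probability is at most

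$$\mathbb E_y\prod_i\big|\cos\big(\pi\lambda_i\langle y,\Psi_u(z^i)\rangle/q\big)\big|,$$

where $y$ is a uniform vector modulo $q$.

Suppose that $T$ groups are good at $u$, an event determined by the coordinates already exposed. From each of them retain $r_u$ vectors that are independent modulo 2. Within a group, their inner products with $y$ are independent and uniform in $\mathbb Z_q$. Hölder's inequality across the groups, followed by (2), bounds the display by $(q_0^{-1}+T^{-1/2})^{r_u}$.

Finally, $\sum_ur_u=m_{w-a}-1\ge(1-\gamma/4-o(1))m_w$. The total probability is at most

$$4^Tq_0^{-m_w}+q_0^{-(1-\gamma/2-o(1))m_w},$$

which proves the lemma. ∎

Call an integer polynomial *primitive* if its coefficients have no common factor.

**Proposition 9:** Fix $\varepsilon\in(0,1/4)$, and put $J=\lfloor(1-2\varepsilon)p\rfloor$. With probability at least $1-e^{-cm}$, where $c=c(d)>0$, the following holds for large $p$. Every primitive multilinear polynomial of degree at most $d$ that vanishes at $m-1$ independent uniform points vanishes on at most a $2^{1-J}$ fraction of the cube.

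*Proof.* Define

$$\theta_j(f)=2^j\Pr_x\big(f(x)\equiv0\bmod2^j\big)=\sum_{t\in\mathbb Z_{2^j}}\mathbb E_x\chi\big(tf(x)/2^j\big).$$

Clearly $\theta_j\le2\theta_{j-1}$. It suffices to show that $\theta_J(f)\le2$ for every primitive $f$ vanishing on the sample. Put $j_0=\lceil8\varepsilon^{-d}\rceil$ and $q_0=2^{j_0}$.

*Small moduli.* Suppose $\theta_{j_0}(f)>3/2$. Then, for some power of two $2\le q\le q_0$, an odd multiple $g$ of $f$ satisfies $|\mathbb E_x\chi(g(x)/q)|\ge1/(2q_0)$.

Fix $\gamma>0$. For uniform $g\in\mathbb Z_q^m$ and a suitable even $k=O(p^{d-1})$, Lemma 8 with order parameter $q$ gives

$$\mathbb E_g\big|\mathbb E_x\chi(g(x)/q)\big|^k=\Pr\Big(\sum_{i\le k}(-1)^i\Phi_d(z^i)\equiv0\Big)\le q^{-(1-\gamma)m}.$$

So at most $(2q_0)^kq_0^{\gamma m}$ polynomials $g$ have this much bias. Since $\gamma$ is arbitrary and $g\equiv f\pmod2$, there are $e^{o(m)}$ possibilities for $f$ modulo 2. Each is nonzero, so by (F1) it vanishes on the sample with probability at most $(1-2^{-d})^{m-1}$. Outside an event of probability $e^{-\Omega(m)}$, we may therefore assume $\theta_{j_0}(f)\le3/2$.

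*Large moduli.* Suppose $\theta_J(f)>2$. Let $j>j_0$ be the first index with $\theta_j(f)>2$, and put $q=2^j$. Then

$$\theta_j(f)\le4,\qquad X(f):=\theta_j(f)-\theta_{j_0}(f)\ge1/2.$$

For even $k$, the expected number of $f\in\mathbb Z_q^m$ that have these two properties and vanish modulo $q$ on the sample is at most

$$q^m(4/q)^{m-1}\Pr_f(X\ge1/2)\le q\,4^m2^k\,\mathbb E_fX^k.\tag{7}$$

Here $f$ is uniform in $\mathbb Z_q^m$. The quantity $X$ is the part of the Fourier sum over frequencies of order greater than $q_0$. Consequently,

$$\mathbb E_fX^k=\sum_\lambda\Pr\Big(\sum_{i\le k}\lambda_i\Phi_d(z^i)\equiv0\Big),$$

where every $\lambda_i\in\mathbb Z_q$ has order greater than $q_0$.

Split the variables into blocks of sizes $w=\lfloor\varepsilon p\rfloor$ and $p-w$. Keep only the equations for monomials lying within one block. The resulting two events are independent. Choose an even $k=O(p^{d-1})$ for which Lemma 8 applies with $\gamma=1/2$. For every $\lambda$, the first event then has probability at most $q_0^{-m_w/2}$.

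Summing the probability of the second event over all $\lambda\in\mathbb Z_q^k$ gives the expected number of linear relations among the $k$ monomial vectors of that block. If these vectors have rank $k-\nu$ modulo 2, there are at most $q^\nu$ relations. Since $k<m_w$, (F4) shows that each new vector fails to increase the rank with conditional probability at most $2^{w-(p-w)}\le1/q$. Thus $\mathbb Eq^\nu\le2^k$, and

$$\mathbb E_fX^k\le2^kq_0^{-m_w/2}.$$

We have $m_w=(\varepsilon^d+o(1))m$, while $k$ and $p$ are $o(m)$. By the choice of $j_0$, the sum of (7) over $j\le J$ is at most $2^{-(2-o(1))m}$. ∎

*Proof of Theorem 3.* If the $m+r$ monomial vectors have rank less than $m$, then some $m-1$ of them span all the others. Using only those $m-1$ points, select a primitive polynomial vanishing on them. It must vanish at the other $r+1$ points. By Proposition 9, the failure probability is at most

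$$\binom{m+r}{r+1}\Big(e^{-cm}+2^{(1-J)(r+1)}\Big).$$

Since $m=\Theta(p^d)$ and $\varepsilon$ is arbitrary, this gives the upper bound. For the lower bound, the last $r+1$ points all equal the first with probability $2^{-(r+1)p}$. In that event there are at most $m-1$ distinct points.

For cuts, complement each sample if necessary so that $x_p=0$. The map $W\mapsto c_W$ is then a bijection onto the multilinear polynomials of degree at most 2 in $p-1$ variables that vanish at the origin. Add the origin to the sample, and translate all points modulo 2 by one independent uniform vector. This preserves degrees and produces $N+1+r$ independent uniform points. Since $\binom{p-1}{\le2}=N+1$, the first assertion applies. ∎

## III. Examples

Our results are asymptotic, and we report no simulations. The table evaluates (1) to first order for several models, all with arbitrary real weights.

| Model | Threshold |
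|---|---|
| Any $s=p^\theta$ edges, $0<\theta\le4/3$ | $(4/\theta-2)s$ |
| Any $s\ge p^{4/3}$ edges | $s$ |
| Perfect matchings | $p$ |
| Hamilton cycles | $2p$ |
| Cliques on $v\ge p^\delta$ nodes | $\binom v2$ |

The degree condition in (S) cannot simply be dropped. Let $\mathcal M$ consist of the copies of $K_{2,s/2}$ with two fixed hubs, where $s\approx p^{1/3}$. Then $n^*\sim2s$. Give weight $+1$ to the edges at one hub and $-1$ to those at the other. Every cut that keeps the hubs together has value zero, so about half of the random cuts are uninformative. The counting argument of Theorem 1(b), applied to the remaining cuts, shows that at least $(2-o(1))n^*$ random cuts are needed.

## IV. Related work and discussion

Efficient recovery from random quadratic measurements is studied in [1], [2], [3]. Choi and Kim [4] and Bshouty and Mazzawi [5] established the optimal order of the number of additive queries, the latter for arbitrary real weights. To our knowledge, Theorem 1 is the first sharp threshold for recovering sparse graphs from random cuts.

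The closest sparse result is that of Ferber, Sah, Sawhney and Zhu [6]. They determined when all column sets of a given size are linearly independent in a matrix of independent signs. Corollary 2 attains the corresponding bound for cuts, despite the dependence among entries. Counting structured vectors modulo a prime follows [6], [15], the use of boxes follows the container method of [16], and the sumset step is due to Halász [17]. Decoupling and low-rank structure for concentrated quadratic forms appear in [18], [19], [20]. Our additions are the covering estimate at the square-root scale (Lemmas 4 and 5) and the treatment of hubs.

In the dense setting, Abbe, Shpilka and Wigderson [12] proved the independence of $(1-o(1))m$ random monomial vectors, and Baldi and Vershynin [13] proved a resilient version. Luh [8] recently reached exactly $m$ vectors, with failure probability tending to zero. Theorem 3 identifies the exponential rate of that probability.

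For degree one, the rate is due to Tikhomirov [7], and exact asymptotics for sign matrices were obtained by Hu, Song and Wu [14]. We borrow from [7] the strategy of stopping at a critical scale and averaging over coefficient vectors. High moments are used in [10], [14], and the grouping in Lemma 8 follows [17], [21].

Three questions remain. First, our sparse results concern identifiability from noiseless data, and we do not give an efficient or noise-stable decoder at the threshold. Second, for $s<p^{4/3}$, we have shown Corollary 2 to be optimal only within a factor of $2+o(1)$, by Theorem 1(b). Third, we expect repeated points to account for almost all of the failure probability in Theorem 3 when $r=0$. This would give $(1+o(1))\binom m22^{-p}$.
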